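# A log log n Law for the Value of Unlabeled Data in Well-Specified Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed, well-specified discriminative model, knowing the marginal distribution of the inputs brings no first-order gain as the number $n$ of labels grows. We ask what remains of this principle at finite $n$. The setting is binary logistic regression in $\mathbb R^d$ with an unrestricted parameter, under the minimax excess logarithmic risk, with predictors allowed to leave the model.

We show that the principle fails by an unbounded factor. For every large $n$, in a suitable dimension, there is a family of finitely supported marginals on which knowing the marginal divides the risk by at least $c\log\log n$. We also show that no more can be gained, in the following sense. A single predictor, which uses no unlabeled data, has risk at most $C(A+d)(\log\log n)/n$ for every marginal whose known-marginal minimax risk is at most $A/m$ at all sample sizes $m\le n$. The constants are universal.

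## 1. Introduction

A discriminative model describes the label given the input and says nothing about the inputs themselves. It is therefore commonly held that, when such a model is correct, unlabeled data cannot help to train it (Seeger, 2002).

Sokolovska et al. (2008) made this precise for finite input spaces. A known marginal can lower the asymptotic variance of a misspecified model, but it leaves that of a well-specified model unchanged. The misspecified case has since been studied at length (see, e.g., Kawakita & Kanamori, 2013; Chakrabortty & Cai, 2018). The same paper also reported a gain for well-specified logistic regression with few labels and a low Bayes error, and left the non-asymptotic analysis open.

For the 0–1 loss, Ben-David et al. (2008) proposed to compare one supervised learner, marginal by marginal, with the best learner that knows the marginal. Unbounded separations are known for special hypothesis classes, such as coordinate projections (Darnstädt et al., 2013; Golovnev et al., 2019); see Dughmi & Pour (2026) for recent developments. These examples rely on a small list of admissible targets. In logistic regression, a learner that knows the marginal must still succeed for every parameter in a vector space.

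Finite-sample bounds for the logarithmic risk come from a separate line of work. Mourtada & Gaïffas (2022) obtain a rate that depends on the norms of the inputs and of the parameter. Transductive priors remove this dependence and give a risk of order $d(\log n)/n$ (Qian et al., 2024; see also Chardon et al., 2026). Relative to the parametric rate $d/n$, this leaves room for a gain from unlabeled data anywhere between a constant and $\log n$.

In this paper we show that the largest possible gain is of order $\log\log n$. The benchmark is the best bound of the form $A/m$, with $A\ge d$, on the known-marginal minimax risk at sample sizes $m\le n$. The lower bound holds against all supervised predictors. The upper bound holds in every dimension and for every marginal, and rests on a new counting inequality for random hyperplane arrangements.

Section 2 sets out the framework, states the results and describes the supervised predictor. Section 3 presents the marginals for which unlabeled data help, and Section 4 concludes. Complete proofs are in the Appendix.

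## 2. The Value of the Marginal

Let $\sigma(z)=1/(1+\mathrm e^{-z})$ and $g_\theta(x)=\sigma(\theta^{\mathrm T}x)$ for $x,\theta\in\mathbb R^d$. We observe i.i.d. pairs $(X_i,Y_i)_{1\le i\le n}$, where $X_i$ has law $q$, $Y_i\in\{0,1\}$ and $\mathrm P(Y_i=1|X_i)=g_\theta(X_i)$. Neither $q$ nor $\theta$ is restricted.

A *predictor* maps the sample to a function $\hat g:\mathbb R^d\to[0,1]$. Its excess logarithmic risk is

$$\mathcal R_n(\hat g;q,\theta)=\mathrm E\int \mathrm{kl}\big(g_\theta(x),\hat g(x)\big)\,q(dx),$$

where kl is the Kullback–Leibler divergence between Bernoulli laws. A *semi-supervised* predictor may depend on $q$, and a *supervised* one may not. The best semi-supervised performance is

$$R_m(q)=\inf_{\hat g}\sup_{\theta\in\mathbb R^d}\mathcal R_m(\hat g;q,\theta).$$

We summarize this learning curve by the effective dimension

$$D_n(q)=d+\max_{1\le m\le n} mR_m(q).\tag{1}$$

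It plays the role that $d/2$ plays in the classical expansion of the risk.

Throughout, $\lambda=\log n$. The letters $c,C$ denote positive universal constants whose values may change, and $n_0$ is a large universal constant.

### 2.1. Preliminary: Inputs on a Circle

We begin with an informal example. Let $q$ be uniform on a circle, include an intercept, and let the positive labels occupy an arc of mass $1/n$. With constant probability the sample misses the arc. Forecasting $\epsilon$ everywhere then costs about $\epsilon+n^{-1}\log(1/\epsilon)$, which is at least $(\log n)/n$. Knowing $q$ does not locate the arc.

Now add an atom of mass $1/n$ to $q$, and let only this atom be positive. A learner that knows $q$ forecasts $1/2$ there and pays $O(1/n)$, while a supervised learner still pays about $(\log n)/n$. This is not yet a separation, because the arcs remain in the model. A separation requires a marginal under which all small regions of this kind are cheap to learn, while an atom can still be isolated.

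### 2.2. Main Results

**Theorem 1** *For every $d\ge1$ and $n\ge3$ there is a supervised predictor $\hat g_n$ such that, for every $q$ and every $\theta$,*

$$\mathcal R_n(\hat g_n;q,\theta)\le C\,\frac{D_n(q)\log\log n}{n}.$$

**Theorem 2** *Let $L\ge3$, $d=(L+1)2^L+1$, $n\ge n_0$ and $\log n\ge d^5$. There is a family $\mathcal Q$ of finitely supported marginals on $\mathbb R^d$ with the following properties.*

*(i) For all $q\in\mathcal Q$ and $1\le m\le n$, $\;R_m(q)\le C(\log n)/(Lm)$.*

*(ii) Every supervised predictor has $\mathcal R_n(\hat g;q,\theta)\ge c(\log n)/n$ for some $q\in\mathcal Q$ and some $\theta$ with Bayes error at most $2/n$.*

For large $n$ we may take $L=\lfloor\frac1{10}\log_2\log n\rfloor$ in Theorem 2. Then $D_n(q)\le C(\log n)/L$ on $\mathcal Q$, and the two theorems match.

**Corollary 3** *For all sufficiently large $n$,*

$$c\log\log n\;\le\;\sup_{d\ge1}\ \inf_{\hat g\ \mathrm{supervised}}\ \sup_{q,\theta}\ \frac{n\,\mathcal R_n(\hat g;q,\theta)}{D_n(q)}\;\le\;C\log\log n .$$

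The gain requires no cluster assumption, nor any other link between $q$ and $\theta$, since Theorem 2(i) holds for all $\theta\in\mathbb R^d$. It does not contradict Sokolovska et al. (2008), because the difficult pair $(q,\theta)$ changes with $n$.

### 2.3. A Supervised Predictor

Put $a(z)=\arcsin\sqrt{\sigma(z)}$ and $a_\theta(x)=a(\theta^{\mathrm T}x)$. Let $\tilde g_\theta$ be $g_\theta$ clipped to $[n^{-2},1-n^{-2}]$. If $d>n/2$ or $n<n_0$, predict $1/2$. Otherwise, given a test input $X_{n+1}$, proceed as follows.

1. Scan a fixed enumeration of $\mathbb Q^d$ and greedily build a maximal set $\mathcal N$ whose distinct elements satisfy $\sum_{i\le n+1}(a_\theta-a_{\theta'})^2(X_i)\ge d/\lambda$.
2. Put the uniform prior on the models $\tilde g_\theta$, $\theta\in\mathcal N$.
3. Average the posterior predictive probabilities at $X_{n+1}$ given the first $i$ labeled pairs, over $\lceil n/2\rceil\le i\le n$.

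This is the mixture of Yang & Barron (1999) with a transductive prior, as in Qian et al. (2024). The new part is the analysis. Uniform convergence compares the sample with $q$ only at squared distances above $d\lambda/n$, whereas $\mathcal N$ is much finer. We must show that a logistic model cannot be complex at the fine scale unless it is also complex at the coarse one.

Let $\nu$ be a finite measure on the open half-spaces of $\mathbb R^d$. Call it *diffuse* if $\nu\{H:\theta\in\partial H\}=0$ for every $\theta$. Write $\operatorname{cap}\theta=\{H:\theta\in H\}$. For a polytope $P$ of dimension $j$, set

$$f(P)=\frac1{j!}\int \mathbf 1\big\{\operatorname{aff}P\cap\partial H_1\cap\dots\cap\partial H_j\text{ is a single point }\theta\in P\big\}\,\mathrm e^{-\nu(\operatorname{cap}\theta)}\,d\nu^{\otimes j}.\tag{2}$$

This is the expected number of vertices that a Poisson process of half-spaces creates in $P$ and leaves uncovered.

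**Proposition 4** *Let $n\ge n_0$, $r=2d\lambda$ and $\delta=d/\lambda^4$. Let $\nu$ be diffuse with total mass at most $n$. Let $\mathcal U$ be a finite nonempty family of sets of half-spaces, each of measure at most $r$. Assume that every $\theta$ with $\nu(\operatorname{cap}\theta)\le r$ has a container $U(\theta)\in\mathcal U$, meaning that $\nu(\operatorname{cap}\theta\setminus U(\theta))\le\delta$. Then*

$$f(P)\le|\mathcal U|^{C}\lambda^{Cd}$$

*for every face $P$ of a cube, including the cube itself.*

The proof borrows three ideas: the sorting of the edges at a vertex into ascending and descending ones (Seidel, 1995), random sampling (Clarkson & Shor, 1989), and weighted majority (Littlestone & Warmuth, 1994). Containers for half-spaces appear in Braverman et al. (2021).

## 3. Marginals for Which Unlabeled Data Help

Take the complete binary tree with $2^L$ leaves. Give each node $v$ its own block of $|v|$ coordinates, where $|v|$ is the number of leaves in its subtree. There are $p=(L+1)2^L$ coordinates and at most $p/2$ nodes.

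For an ordered pair of nodes $k=(v,v')$, let $A_k$ be the union of the blocks of $v$, $v'$ and their ancestors. Let $\Lambda_k$ be the diagonal matrix equal to $\{1+(p-|A_k|)/|v|\}^{1/2}$ on the block of $v$, to 1 on the rest of $A_k$, and to 0 elsewhere. Then

$$\|\Lambda_kw\|^2=\|w_{A_k}\|^2+(p-|A_k|)\,\|w_v\|^2/|v|.$$

Two properties follow.

* **(P1)** If $v$ maximizes $\|w_v\|^2/|v|$, then $\|w\|\le\|\Lambda_{(v,v')}w\|\le\sqrt p\,\|w\|$ for all $v'$.
* **(P2)** If all these ratios are equal, then $\|\Lambda_kw\|=\|w\|$ for all $k$.

Add an index $k=0$ with $\Lambda_0=I$. Let $K=\lambda^{C_0p}$, where $C_0$ is the constant of Lemma 6 below. Let $q_0$ be the law of $(\Lambda_k\omega,-1)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^p$ and $k$ is independent of $\omega$. The index 0 has probability $K^{-3}$, and the others are equally likely. The family consists of the marginals

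$$q_\xi=(1-1/n)\,q_0+(1/n)\,\delta_{(\xi,-1)},\qquad\|\xi\|=1,\tag{3}$$

rounded to a finite grid at the end of the proof. The hidden atom plays the role of the hidden coordinate in Darnstädt et al. (2013).

The mechanism is as follows. Component 0 is a sphere on which the atom can be isolated, as in Section 2.1. By (P1), any cap of non-negligible mass on this sphere forces positive labels in other components, and these reveal its position.

The other components have small caps of their own. However, one positive label reveals all the blocks along two paths to the root. A block is costly only if its positive labels are frequent enough to matter and too rare to have been seen. Whatever $\theta$ is, the total cost of such blocks is that of a fraction $O(1/L)$ of the coordinates.

## 4. Conclusion

Unlabeled data can improve the minimax logarithmic risk of a well-specified logistic model by an unbounded factor. Relative to the benchmark (1), the largest such factor is of order $\log\log n$. The separation occurs at low Bayes error, the regime singled out by Sokolovska et al. (2008), although we do not claim that it explains their experiment.

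Our predictors are not computationally efficient, and the constants are large. Theorem 1 uses $D_n(q)$, so it gives a comparison with $R_n(q)$ alone only when $nR_n(q)$ is of the order of $D_n(q)$. We also leave open whether the gain in a fixed dimension is always $O(\log d)$, the order attained in Theorem 2.

## Appendix: Proofs

### A. Standard Tools

We assume $n\ge n_0$ and write $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

* **(T1)** The Hellinger affinity between the Bernoulli laws with parameters $\eta=\sin^2a$ and $\eta'=\sin^2a'$ is $\cos(a-a')\le1-4(a-a')^2/\pi^2$. Their Hellinger distance is thus of order $|a-a'|$. If $\tilde\eta'$ is $\eta'$ clipped as above, then $\mathrm{kl}(\eta,\tilde\eta')\le C\lambda\{(a-a')^2+n^{-2}\}$ (Birgé & Massart, 1998, Lemma 5).
* **(T2)** For any probability $Q$, a set of functions $a_\theta-a_{\theta_0}$ with envelope $F$ is covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon\|F\|_Q$, for $0<\epsilon<1$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).
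* **(T3)** If a model is covered by $N$ Hellinger balls of radius $\epsilon$, some estimator based on $m$ observations has squared Hellinger error at most $C\{\epsilon^2+(\log N+\lambda)/m\}$ with probability at least $1-1/n$ (Birgé, 2006).
* **(T4)** Given $N$ fixed predictors and $m$ observations, the progressive mixture has excess logarithmic risk at most that of the best one plus $(\log N)/m$ (Catoni, 2004).
* **(T5)** For a probability measure and a class of VC dimension $O(d)$, some set of at most $Cd\epsilon^{-1}\log(2/\epsilon)$ points meets every member of measure above $\epsilon$ (Haussler & Welzl, 1987).
* **(T6)** For a Poisson process of intensity $\nu$, the expectation of a sum over its $j$-subsets is the integral against $\nu^{\otimes j}/j!$ of the expected summand, with those $j$ points added to the process. This is Mecke's formula (Last & Penrose, 2017).

### B. Proof of Proposition 4

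Since $\nu$ is diffuse, almost no $i+1$ boundaries share a point of a given flat of dimension $i$.

Let $\Gamma$ and $\Pi$ be independent Poisson processes with intensities $\nu$ and $u\nu$. The *pattern* of a point records whether it lies inside, on the boundary of, or outside each element of $\Gamma\cup\Pi$. For a polytope $P$ of dimension $j$,

$$\mathrm E\,\#\{\text{patterns of points of }P\text{ not covered by }\Gamma\}\le3^j\sum_{G\text{ face of }P}(1+u)^{\dim G}f(G).\tag{4}$$

Indeed, the closure of the set of points of $P$ with a given pattern is a polytope, and any of its vertices is cut out in some face $G$ by $\dim G$ boundaries. At most $j$ boundaries pass through such a vertex, so it serves at most $3^j$ patterns. Then (T6) gives (4).

Let $\mathcal U(P)=\{U(\theta):\theta\in P,\ \nu(\operatorname{cap}\theta)\le r\}$ and $N(P)=\max(1,|\mathcal U(P)|)$. Let $b$ be a large universal constant and $\gamma=2b+1$.

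**Reduction.** *Suppose that $j=\dim P>d/\lambda$, $f(P)>1$ and $\sum_Gf(G)\le\mathrm e^jf(P)$. Put $J=\min(j,\lfloor\lambda\rfloor)$. Then there is a polytope $P'\subset P$ of dimension $\lfloor j/2\rfloor$, with at most $d\lambda^6$ more facets than $P$, such that*

$$\frac{f(P)}{N(P)^\gamma}\le\lambda^{Cj}\,|\mathcal U|^{2\gamma/J}\,\frac{f(P')}{N(P')^\gamma}.\tag{5}$$

To prove this, normalize the integrand of (2) into a probability. It yields a random vertex $\theta$ with *basis* $B=\{H_1,\dots,H_j\}$. Write $N=N(P)$.

*Step 1: choice of a scale.* Vertices with $\nu(\operatorname{cap}\theta)>r$ contribute at most $n^j\mathrm e^{-r}\le1/2$ to $f(P)$. For the other vertices and $0\le i\le J$, let $N_i(\theta)$ count the $U\in\mathcal U(P)$ with $\nu(\operatorname{cap}\theta\setminus U)\le(1+2i)\delta$.

These counts are nondecreasing in $i$ and lie in $[1,N]$. Hence $N^{l/J}\le N_i\le N_{i+1}\le N^{(l+2)/J}$ for some $i,l\in\{0,\dots,J-1\}$. Choose the most likely pair $(i,l)$, and put $M=N^{l/J}$ and $\epsilon=(1+2i)\del$ with $\del=\delta$. We obtain a set $\mathcal G$ of vertices, of probability at least $1/(2j^2)$, such that each $\theta\in\mathcal G$ has

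* at least $M$ containers at precision $\epsilon$, and
* at most $MN^{2/J}$ containers at precision $\epsilon+2\delta$.

Note that $\lambda\epsilon\le j$ and $r\le2\lambda^2j$.

*Step 2: predicting the cap.* Define $\tau$ by $\log(1/2\tau)=2b\{1+\log(N/M)/j\}$. For a finite set $T$ of half-spaces, give each $U\in\mathcal U(P)$ the weight $n^{-|T\setminus U|}$, and let $W(T)$ be the total weight. Let $S(T)$ be the set of $H$ such that the containers containing $H$ carry at least a fraction $\tau$ of this weight. If $\tau<1/n$, let $S(T)$ instead contain all half-spaces. In either case,

$$\nu(S(T))\le r/\tau,\qquad W(T\cup\{H\})\le2\tau W(T)\quad\text{for }H\notin S(T).$$

Let half-spaces arrive at rate $\nu$ during the time interval $[0,1]$, independently of $(\theta,B)$. Let $T_u$ consist of those that contain $\theta$ and have arrived by time $u$. For $\theta\in\mathcal G$ we have $W(T_0)=N$, and Jensen's inequality gives $\mathrm E\log W(T_1)\ge\log M-\lambda\epsilon$. Each arrival in $\operatorname{cap}\theta\setminus S(T_{u-})$ lowers $\log W$ by at least $\log(1/2\tau)$, and no arrival raises it. Therefore

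$$\mathrm E\int_0^1\nu(\operatorname{cap}\theta\setminus S(T_u))\,du\le\frac{\log(N/M)+j}{\log(1/2\tau)}=\frac j{2b}.$$

Now draw $u$ uniformly. Let $\Pi$ be the set of all arrivals by time $u$, and write $T=T_u$ and $S=S(T)$. For each vertex in $\mathcal G$, with probability at least $1/2$,

$$\nu(\operatorname{cap}\theta\setminus S)\le j/b.\tag{6}$$

*Step 3: predicting the cap also predicts the basis.* Let $\mathcal B$ be the event that (6) holds and $|B\cap S|<\lceil j/2\rceil$. We show that $\mathrm P(\mathcal B)\le1/(16j^2)$.

Fix a generic linear form on $\operatorname{aff}P$. Its coefficients on the normals of $B$, oriented into the half-spaces, are almost surely nonzero. On $\mathcal B$, some $k=\lceil j/4\rceil$ elements of $B\setminus S$ have coefficients of the same sign.

Take further independent Poisson processes $\Gamma$ and $\Gamma'$ with intensities $\nu$ and $b\nu$. Count the pairs $B_1\subset\Gamma$, $B_2\subset\Gamma'$, of sizes $j-k$ and $k$, with the following properties:

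* their boundaries meet $\operatorname{aff}P$ in a single point $\theta\in P$;
* with $T=\Pi\cap\operatorname{cap}\theta$, no element of $\Gamma$ or of $\Gamma'\setminus S(T)$ contains $\theta$;
* the elements of $B_2$ lie outside $S(T)$ and have coefficients of the same sign.

By (T6) and (6), the expected count is at least $b^k\mathrm e^{-j}f(P)\,\mathrm P(\mathcal B)$.

Given $B_1$ and $T$, the point $\theta$ is the unique maximizer or the unique minimizer of the linear form on the part of the flat of $B_1$ not covered by $\Gamma'\setminus S(T)$. So there are at most two choices of $B_2$. Moreover, distinct pairs $(B_1,T)$ give distinct patterns. By (4) and the hypothesis on the faces, the expected count is at most $2(6\mathrm e)^jf(P)$.

Hence $\mathrm P(\mathcal B)\le2(6\mathrm e^2)^jb^{-j/4}\le1/(16j^2)$ once $b$ is large.

*Step 4: convex pieces.* Fix $U\in\mathcal U(P)$. The sets $\operatorname{cap}\theta\setminus\operatorname{cap}\theta'$ form a class of VC dimension $O(d)$. By (T5), some collection of at most $d\lambda^6$ half-spaces meets every set $U\cap\operatorname{cap}\theta\setminus\operatorname{cap}\theta'$ of measure above $\delta$.

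Their boundaries cut $P$ into at most $\lambda^{Cj}$ closed $j$-dimensional pieces. Any two points of a piece satisfy $\nu(U\cap\operatorname{cap}\theta\setminus\operatorname{cap}\theta')\le\delta$. This is immediate for interior points, and extends to the boundary because $\nu$ is diffuse.

Call a piece $Q$ *relevant* if it contains some $\theta\in\mathcal G$ with $\nu(\operatorname{cap}\theta\setminus U)\le\epsilon$. Every member of $\mathcal U(Q)$ is then a container for this $\theta$ at precision $\epsilon+2\delta$. Thus $N(Q)\le MN^{2/J}$.

*Step 5: counting.* For $\theta\in\mathcal G$, draw $U$ uniformly among its containers at precision $\epsilon$, independently of $\Pi$. By Markov's inequality, $|T\setminus U|\le4\epsilon$ with probability at least $3/4$. With Steps 2 and 3, this gives

$$\mathrm P\big(\theta\in\mathcal G,\ |T\setminus U|\le4\epsilon,\ |B\cap S(T)|\ge k'\big)\ge\frac1{16j^2},\qquad k'=\lceil j/2\rceil.$$

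For fixed $U$, consider the distinct sets $T=\Pi\cap\operatorname{cap}\theta$, $\theta\in P$, with $|T\setminus U|\le4\epsilon$. Their expected number is at most

$$\Big(\sum_{i\le j}\frac{r^i}{i!}\Big)\Big(\sum_{i\le4\epsilon}\frac{n^i}{i!}\Big)\le\lambda^{Cj}.$$

The first factor is Sauer's bound for $T\cap U$, and the second counts the choices of $T\setminus U$.

Now sum over $U$, its relevant pieces and $T$, and integrate over $k'$ basis elements in $S(T)$. Each vertex has at least $M$ admissible containers, so

$$\frac{f(P)}{16j^2}\le\frac NM\,\lambda^{Cj}\,\frac{(r/\tau)^{k'}}{k'!}\,\sup f(P')\le\lambda^{Cj}\Big(\frac NM\Big)^{2b+1}\sup f(P').$$

Here $P'$ ranges over the $\lfloor j/2\rfloor$-dimensional sections of relevant pieces by flats. Since $N(P')\le MN^{2/J}$, a near-maximizer satisfies (5).

**Iteration.** Start from a face of a cube. Stop as soon as $j\le d/\lambda$ or $f(P)\le1$; in both cases $f(P)\le\mathrm e^d$.

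If a proper face $G$ has $f(G)>\lambda^{-8\operatorname{codim}G}f(P)$, replace $P$ by $G$. Otherwise, provided $P$ has at most $d\lambda^7$ facets,

$$\sum_Gf(G)\le f(P)\sum_i\frac{(d\lambda^7)^i}{i!}\lambda^{-8i}\le\mathrm e^jf(P),$$

and we apply the reduction.

There are at most $1+\log_2\lambda$ reductions, so the bound on the number of facets always holds. Over these reductions, $\sum j\le2d$ and $\sum1/J\le3$. The passages to faces cost at most $\lambda^{8d}$ in total and do not increase $N(P)$. Multiplying the inequalities gives $f(P)\le|\mathcal U|^{7\gamma}\lambda^{Cd}$. ∎

### C. Proof of Theorem 1

The forecast $1/2$ has risk at most $\log2$, so we may assume $d\le n/2$ and $n\ge n_0$. Let $\theta_\star$ be the true parameter, $a_\star=a_{\theta_\star}$ and $D=D_n(q)$.

*Step 1: the learning curve bounds the coarse entropy.* Let $\mathcal M$ be a maximal subset of $\{\theta:\|a_\theta-a_\star\|_q^2\le2d\lambda^{13}/n\}$ with squared distances at least $d\lambda^2/n$. By (T2), $|\mathcal M|\le n^{Cd}$.

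Let $I_m$ be the mutual information between a uniform element of $\mathcal M$ and $m$ observations generated from it. By (T1) and a union bound, maximum likelihood identifies this element from $n$ observations with error probability at most $n^{Cd}\mathrm e^{-cd\lambda^2}\le1/2$. Fano's inequality gives $I_n\ge\frac12\log|\mathcal M|-\log2$.

For $m_1=\lceil n/\lambda^{14}\rceil$, comparison with the model $\tilde g_{\theta_\star}$ and (T1) give $I_{m_1}\le Cd$. The increment $I_{m+1}-I_m$ is a Bayes risk, so it is at most $R_m(q)\le D/m$. Summing from $m_1$ to $n-1$,

$$\log|\mathcal M|\le CD\log\lambda.\tag{7}$$

*Step 2: half-spaces.* To $x\ne0$ and $s\in(0,\pi/2)$ associate the half-space

$$\{\theta:\ s\text{ lies strictly between }a_\star(x)\text{ and }a_\theta(x)\}.$$

For a finite measure $Q$, let $\nu_Q$ be the image of $2|s-a_\star(x)|\,ds\,Q(dx)$ under this map. It is diffuse, and its mass is at most $3Q(\mathbb R^d)$. Integration in $s$ gives $\nu_Q(\operatorname{cap}\theta)=\|a_\theta-a_\star\|_Q^2$ and

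$$\tfrac12\|a_\theta-a_{\theta'}\|_Q^2\le\nu_Q(\operatorname{cap}\theta\,\triangle\operatorname{cap}\theta')\le\|a_\theta-a_{\theta'}\|_Q\big(\|a_\theta-a_\star\|_Q+\|a_{\theta'}-a_\star\|_Q\big).\tag{8}$$

Take $\nu=n\lambda^{-12}\nu_q$. The ball of Step 1 is then $\{\nu(\operatorname{cap}\theta)\le r\}$. By (8), the caps of the points of $\mathcal M$ are containers at precision $3d\lambda^{-9/2}\le\delta$. Proposition 4 and (7) show that

$$f(G)\le\lambda^{CD}\quad\text{for every face }G\text{ of every cube.}\tag{9}$$

*Step 3: the empirical net.* Let $Q=\sum_{i\le n+1}\delta_{X_i}$ and $\beta=4\lambda^{-12}$. Put

$$\Sigma=\sum_{\theta\in\mathcal N}\exp\big(-\beta\|a_\theta-a_\star\|_Q^2\big).$$

Given the inputs, draw independent Poisson processes $\Gamma$ and $\Pi$ with intensities $\beta\nu_Q$ and $\lambda^3\nu_Q$. Then $\Sigma$ is the expected number of points of $\mathcal N$ not covered by $\Gamma$.

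By (T2), $|\mathcal N|\le n^{Cd}$. By (8), $\Pi$ fails to separate a given pair of points of $\mathcal N$ with probability at most $\mathrm e^{-d\lambda^2/2}$. So it separates all pairs with probability at least $1/2$. By (4), the points of $\mathcal N$ in a fixed cube contribute at most $\lambda^{Cd}\sum_G\hat f(G)$ to $\Sigma$, where $\hat f$ is (2) for the measure $\beta\nu_Q$.

A vertex counted in $\hat f(G)$ uses $j=\dim G$ distinct inputs. The other $n+1-j\ge n/2$ inputs are independent of it. Since $\mathrm e^{-z}\le1-z/2$ on $[0,1]$, its weight has conditional mean at most

$$\exp\big(-\tfrac14n\beta\|a_\theta-a_\star\|_q^2\big)=\mathrm e^{-\nu(\operatorname{cap}\theta)}.$$

Hence $\mathrm E\hat f(G)\le8^jf(G)$. Using (9) and letting the cube grow, we obtain $\mathrm E\Sigma\le\lambda^{CD}$.

*Step 4: the risk.* Let $Z_i$ be the sum over $\theta\in\mathcal N$ of the likelihood ratio of $\tilde g_\theta$ to $g_{\theta_\star}$ on the first $i$ pairs, and let $k=\lceil n/2\rceil$. The net is symmetric in the $n+1$ inputs. By exchangeability, the predictive probability based on $i$ pairs has risk $\mathrm E\log(Z_i/Z_{i+1})$. By convexity,

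$$\mathcal R_n(\hat g_n;q,\theta_\star)\le\frac2n\big(\mathrm E\log Z_k-\mathrm E\log Z_{n+1}\big).$$

Some point of $\mathcal N$ is within squared distance $d/\lambda$ of $\theta_\star$. By (T1), $-\mathrm E\log Z_{n+1}\le Cd$.

Next, $\sqrt{Z_k}$ is at most the sum of the square roots of the likelihood ratios. Given the inputs, each has mean equal to a product of $k$ affinities. Averaging over the order of the inputs, Maclaurin's inequality bounds this product by the $k$-th power of the mean affinity. By (T1), this is at most $C\exp(-c\|a_\theta-a_\star\|_Q^2)$, because clipping changes each angle by at most $2/n$. Therefore

$$\mathrm E\log Z_k\le2\log(C\,\mathrm E\Sigma)\le CD\log\lambda.\qquad∎$$

### D. Two Lemmas on Logistic Caps

A *profile* is a function $s\mapsto a(\kappa s-t)$ with $\kappa\ge0$.

**Lemma 5** *Let $s$ have any law on $\mathbb R$, let $y\ge n^{-3}$ and $0<\epsilon<1$. A set of profiles of squared $L^2$ diameter at most $y$ is covered by $(\lambda/\epsilon)^C$ balls of squared radius $\epsilon y$ centered in the set.*

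*Proof.* Fix a member $F_0=a(z_0)$. Split the line into $O(\lambda)$ intervals on each of which $z_0$ varies by at most 1, stays above $4\lambda$, or stays below $-4\lambda$.

Suppose a member $F=a(z)$ has $(F-F_0)^2>v\ge n^{-3}$ at a point $s$. Then $(F-F_0)^2\ge cv$ on the whole part of the interval to one side of $s$. In the first kind of interval, this holds because $z-z_0$ is affine and $|(\log a')'|\le1/2$. In the other two, it holds because $F$ is monotone and $F_0$ is within $2n^{-2}$ of $0$ or $\pi/2$.

That part of the interval has probability at most $Cy/v$. So the squared envelope of the functions $F-F_0$ exceeds $v$ with probability at most $C\lambda y/v$, and its integral is at most $C\lambda^2y$. Apply (T2). ∎

Now let $\omega$ be uniform on the unit sphere of $\mathbb R^p$, with $32\le p\le\lambda$. Let $e$ be a unit vector and $z=\kappa e^{\mathrm T}\omega-t$, where $\kappa,t\ge0$ and $h=\kappa-t\ge-3\lambda$. Define the radius and the nominal mass of the cap by

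$$\rho^2=\frac{1+h_+}{1+t+h_+},\qquad P=\rho^{p-1}\mathrm e^{-h_-}.$$

Directly from the definition,

$$\kappa\rho^2\le1+h_+;\qquad\kappa\rho^2\ge\frac{1+h_+}{5\lambda}\ \text{ if }\kappa\ge1;\qquad\rho^2\ge\frac1{5\lambda}\ \text{ if }\kappa<1.\tag{10}$$

Let $\Omega(\phi)=\mathrm E\{a(z)-a(z')\}^2$, where $z'$ has the same $\kappa,t$ and a direction $e'$ with $\|e-e'\|=\phi$.

**Lemma 6** *For a universal $C_0\ge1$ and $K=\lambda^{C_0p}$, the following hold.*

*(a) $P/K\le\mathrm E\sigma(z)\le KP$, and $\sigma(z)\le n^{-3}$ when $\|\omega-e\|>K\rho$.*

*(b) $\Omega$ is nondecreasing. For $\phi\le\rho$, it is within a factor $K$ of $P\min(\Delta,\Delta^2)/(1+h_+)$, where $\Delta=\kappa\rho\phi$.*

*Proof.* The case $\kappa=0$ is immediate. Otherwise write $z=h-y$, where $y=\kappa\|\omega-e\|^2/2$. The density of $y$ is at most $C^p\kappa^{-(p-1)/2}y^{(p-3)/2}$. On $[0,\kappa]$ it is at least the same expression with $c^p$ in place of $C^p$.

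Integrating this density and using (10) gives

$$\mathrm E\sigma(z)\le\lambda^{Cp}P,\qquad\mathrm E\big[\sigma'(z)\|\omega-e\|^i\big]\le\lambda^{Cp}\frac{P\rho^i}{1+h_+}\quad(i=1,2).\tag{11}$$

For $\kappa<1$ it suffices to use $\sigma'(z)\le\sigma(z)\le\mathrm e^{-h_-}$. On $\|\omega-e\|\le\rho$ we have $z\ge-h_--1/2$, which gives the lower bound in (a). The tail statement follows from (10).

For monotonicity, place $e,e',e''$ in this order on a half great circle. Pair $\omega$ with its image under the reflection exchanging $e'$ and $e''$. This shows that $\mathrm E[a(z)\{a(z')-a(z'')\}]\ge0$.

For the upper bound in (b), rotate $e$ to $e'$ at unit speed. The logit changes at rate at most $\kappa$ times the distance from $\omega$ to the current direction. Now apply (11), with $i=2$ using $a'^2=\sigma'/4$, and with $i=1$ using $\{a(z)-a(z')\}^2\le C|\sigma(z)-\sigma(z')|$.

For the lower bound, let $u$ be the unit tangent at $e$ towards $e'$. Restrict $y$ to

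* $[\kappa\rho^2/4,\kappa\rho^2/2]$ if $h<1$;
* $[h-\max(1/2,\Delta/10),\,h]$, which is contained in $[h/2,h]$, if $h\ge1$.

Require also that $u^{\mathrm T}\omega\le-\rho/4$. The resulting event has probability at least $c^p\rho^{p-1}\max(1,\Delta)/(1+h_+)$. On it, $e^{\mathrm T}\omega\ge0$ and $z-z'\ge\Delta/5$. Hence $\{a(z)-a(z')\}^2\ge c\,\mathrm e^{-h_-}\min(1,\Delta^2)$. ∎

We also use the rearrangement inequality: two profiles are closest in $L^2$ when applied in the same direction. With the triangle inequality, it gives the following fact.

**(R)** If $F(e^{\mathrm T}\omega)$ and $F'(e'^{\mathrm T}\omega)$ are within squared distance $y$, then so are their profiles, and $\Omega_F(\|e-e'\|)\le4y$.

### E. Proof of Theorem 2

Here $\lambda\ge p^5$, so $\log K=o(\lambda)$. We first treat the marginals (3).

**Part (i).** It suffices to show that $2m\le n$ observations give risk at most $C\lambda/(Lm)$. We call $m$ times a contribution to the risk its *cost*. We forecast $1/2$ on the atom, at cost at most 1.

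Knowing $q$, the learner can sample $(k,\omega)$ from its law given $X$. Averaging over this randomization does not increase the risk, so we may treat $(k,\omega)$ as observed.

From the first $m$ observations we build a list of predictors, indexed by an *advice* string of length at most $C\lambda/L$. By (T4), applied to the other $m$ observations, it suffices that the best advice has expected cost at most $C\lambda/L$. The best advice may depend on $\theta=(w,t)$ and on the first sample.

One bit of advice reduces the problem to $t\ge0$. Write $\Lambda_kw=\kappa_ke_k$ with $\|e_k\|=1$. Let $\alpha_k$ be the probability of component $k$, and let $\mu_k$ be the expected number of its positive labels in the first sample. By (T1), approximating $a_\theta$ on this component within squared distance $C/(\lambda m\alpha_k)$ costs $O(1)$ after clipping. Call such an approximation *accurate*.

By (T2) and (T3), with probability at least $1-1/n$ a pilot estimator is within squared distance $y_k=\lambda^3/(m\alpha_k)$ of the truth on every component. The advice specifies which of the following cases applies to each component.

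*Small components: $\mu_k<1/\lambda$.* The zero function is accurate. For all other components $h\ge-3\lambda$, so Lemma 6 applies. We denote their radii by $\rho_k$.

*Large components: $\mu_k>K^3$.* We show that the ball of squared radius $4y_k$ around the truth is covered by $K^{Cp}$ balls of squared radius $y_k/\lambda^4$. This ball contains the ball of squared radius $y_k$ around the pilot. So $Cp\log K$ bits of advice then identify an accurate function.

By (R) and Lemma 5, $\lambda^C$ profiles $F$ approximate all the profiles in the ball within squared distance $y_k/(4\lambda^4)$. The directions $e'$ attached to such an $F$ satisfy $\Omega_F(\|e_k-e'\|)\le25y_k$. Let $\phi_0$ be the largest distance satisfying this inequality.

Under $F$, both labels have probability at least $cK^3y_k/\lambda^3$. So Lemma 6 applies to $F$, after exchanging the labels and reversing $\omega$ if its threshold is negative. If its slope is at least 1, Lemma 6 and (10) give $\Omega_F(\rho)>25y_k$, so $\phi_0\le\rho$. Otherwise (10) gives $\phi_0\le2\le\lambda\rho$. In both cases Lemma 6(b) yields

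$$\Omega_F(\phi_0/K^3)\le\frac\lambda K\,\Omega_F(\min(\phi_0,\rho))\le\frac{y_k}{4\lambda^4}.$$

A net of the admissible directions with mesh $\phi_0/K^3$ completes the cover.

*Critical components: $1/\lambda\le\mu_k\le K^3$.* By Lemma 6(a),

$$\log(1/\rho_k)\le2\lambda/p.\tag{12}$$

The advice gives $\rho_k$ within a factor 2. It also gives an accurate profile, for which Lemma 5 leaves $K^C$ choices. By Lemma 6, a direction within $\rho_k/K^6$ of $e_k$ then yields an accurate function. This has the following consequence.

> **(L)** If $e_k$ is known to lie in one of $M$ balls of radius $K^C\rho_k$, we obtain a list of $MK^{Cp}$ clipped predictors, one of which is accurate. Each has mean at most $C\mu_k/(m\alpha_k)$.

If $\rho_k\ge1/K$, we may take $M=1$ and let the advice select from the list. Call the remaining critical components *sharp*. For these, the definition of $\rho_k$ gives

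$$t\ge K^2-1,\qquad|\kappa_k/t-1|\le C\lambda\rho_k^2\le\rho_k.\tag{13}$$

*Component 0, if sharp.* Let the advice name the node $v$ of (P1). Consider $k=(v,v')$ for each leaf $v'$. We have $\kappa_k\ge\kappa_0\ge1$, so $\rho_k\ge\rho_0$ and $P_k\ge P_0(\rho_k/\rho_0)^{p-1}$. By Lemma 6 and (10),

$$\Omega_k(\rho_0)\ge\frac{cP_k(\rho_0/\rho_k)^2}{K\lambda^2}\ge\frac{cP_0}{K\lambda^2}\ge\frac c{K^2\lambda^3m\alpha_0}>4y_k.$$

The last step uses $\alpha_0\le K^{-3}$ and $\alpha_k\ge p^{-2}$. By (R), the pilot therefore gives $e_k$ within $\rho_0$.

The restriction of $e_0$ to $A_k$ is $(\kappa_k/\kappa_0)\Lambda_k^{-1}e_k$. The advice gives the $2^L$ ratios $\kappa_k/\kappa_0\in[1,\sqrt p]$ within $\rho_0$. By (12) this takes $C2^L\lambda/p\le C\lambda/L$ bits. These sets $A_k$ cover all coordinates, so (L) applies with $M=1$.

*Sharp components $k\ne0$.* Their nominal masses differ by a factor at most $K^6$. Since $\rho$ and $\mathrm e^{-h_-}$ are both nondecreasing in $\kappa$, their radii differ by a factor at most $K$.

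By Lemma 6(a), with probability at least $1-1/n$ every positive observation in these components has $\|\omega-e_k\|\le K\rho_k$. If this event fails, or if the pilot fails, the advice selects the constant forecast $1/2$, at expected cost $O(1)$.

Call a block *revealed* if it belongs to $A_k$ for one of these components that has a positive observation. By (13), $w/t$ is known within $K^C\rho_k$ on the revealed blocks. If $A_k$ has $u_k$ unrevealed coordinates, then (L) applies with $M\le(3/\rho_k)^{u_k}$.

If component $k$ has a positive observation, then $u_k=0$ and the advice selects an accurate predictor. Otherwise we forecast $\bar f/2$, where $\bar f$ is the average of the list. For any member $f$ of a list of length $M'$,

$$\mathrm{kl}(\eta,\bar f/2)\le\eta\log(2M')+\eta\log(\eta/f)+\bar f\le\eta\log(2\mathrm eM')+\mathrm{kl}(\eta,f)+\bar f.$$

By (12), the cost is then at most $C+C\mu_k(p\log K+u_k\lambda/p)$.

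Let $\mu(v)$ be the sum of the $\mu_k$ over the sharp $k\ne0$ whose set $A_k$ contains block $v$. Component $k$ has no positive observation with probability at most $\mathrm e^{-\mu_k}$. Block $v$ is unrevealed with probability at most $\mathrm e^{-\mu(v)}$. There are at most $p^2$ components, so the expected cost is at most

$$Cp^3\log K+\frac{C\lambda}p\sum_v|v|\,\mu(v)\,\mathrm e^{-\mu(v)}.\tag{14}$$

To bound the sum, put a mass $\mu_k$ on each of the two nodes defining $k$. Let $x_v$ be the total mass in the subtree of $v$, so that $x_v/2\le\mu(v)\le x_v$. Block sizes halve at each level, so the sum of $|v|x_v$ over the subtree of a node $u$ is at most $2|u|x_u$.

For $y>0$, the maximal nodes with $x_u\le y$ have disjoint subtrees. It follows that $\sum_{v:\,y/2<x_v\le y}|v|\le4\cdot2^L$. The sum in (14) is therefore at most

$$4\cdot2^L\sum_{i\in\mathbb Z}2^i\mathrm e^{-2^i/4}\le C2^L.$$

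The total expected cost and the total length of the advice are both at most $C\lambda/L+Cp^4\log\lambda$. Since $\lambda\ge p^5$, this is at most $C\lambda/L$, which proves (i).

**Part (ii).** Put $\rho=n^{-6/(5(p-1))}$ and $t=\rho^{-2}$. Draw the blocks $e_v$ of a unit vector $e$ independently and uniformly on the spheres of radii $\sqrt{|v|/p}$. Take $\theta=(te,t)$, and draw $\xi$ uniformly in the spherical cap $\|\xi-e\|\le\rho$.

By (P2), every component has $\kappa_k=t$. By Lemma 6(a), a positive label has probability at most $K\rho^{p-1}\le n^{-1.1}$ under $q_0$. At the atom, this probability lies in $[1/3,1/2]$. The Bayes error is thus at most $2/n$.

For any unit vector $\omega$,

$$\mathrm P(\|e-\omega\|\le\rho)\le\prod_v(C\sqrt p\,\rho)^{|v|-1}\le K^C\rho^{p/2}.$$

The cap has measure at least $(c\rho)^{p-1}$. So the density of $\xi$ with respect to the uniform law is at most $K^Cn^{3/5}\le n^{2/3}$.

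Fix a forecast function $g$ and put $y=\mathrm Eg(\omega,-1)$. There are two cases.

* If $y\ge n^{-5/6}$, use $\mathrm{kl}(\eta,g)\ge g/2-\eta$. Component 0 contributes at least $cK^{-3}n^{-5/6}\ge\lambda/n$ to the loss.
* If $y<n^{-5/6}$, then $g(\xi,-1)\le2n^{-1/6}$ with probability at least $1/2$. On this event the atom contributes at least $c\lambda/n$.

So any forecast independent of $(e,\xi)$ has loss at least $c\lambda/n$ with probability at least $1/2$.

The training sample misses the atom with probability at least $1/4$. Given this, it agrees with an independent sample from $q_0$ carrying only zero labels, except with probability $n^{-0.1}$. The risk of any supervised predictor, averaged over $(e,\xi)$, is therefore at least $\frac14(\frac12-n^{-0.1})c\lambda/n$. This proves (ii).

**Finite support.** Round $\omega$ and $\xi$ to a finite net of the sphere with mesh $\epsilon$.

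In part (ii), $\|\theta\|$ is bounded, so the logits change arbitrarily little as $\epsilon\to0$. The bound on the density of $\xi$ is preserved by rounding. The same argument therefore applies.

For part (i), write $\sigma$ as a mixture of threshold functions. Rounding changes the value of one of them only when $\omega$ lies within $\epsilon$ of a hyperplane. So it changes the label probabilities by at most $C\sqrt p\,\epsilon$ in $L^1$, uniformly in $\theta$. The learner resamples $\omega$ given its rounded value and runs the predictor above. Its forecasts lie in $[n^{-2}/2,1-n^{-2}/2]$, so its risk changes by an amount that tends to zero with $\epsilon$, uniformly in $\theta$ and $\xi$. Both parts thus hold for a sufficiently fine net. ∎

## References

Ben-David, S., Lu, T., & Pál, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*.

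Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, *42*.

Birgé, L., & Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, *4*.

Braverman, M., Kol, G., Moran, S., & Saxena, R. (2021). Near optimal distributed learning of halfspaces for two parties. *COLT*.

Catoni, O. (2004). *Statistical learning theory and stochastic optimization*. Springer.

Chakrabortty, A., & Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Annals of Statistics*, *46*.

Chardon, H., Pathak, R., & Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Clarkson, K., & Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, *4*.

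Darnstädt, M., Simon, H. U., & Szörényi, B. (2013). Unlabeled data does provably help. *STACS*.

Dughmi, S., & Pour, A. F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.

Golovnev, A., Pál, D., & Szörényi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, *2*.

Kawakita, M., & Kanamori, T. (2013). Semi-supervised learning with density-ratio estimation. *Machine Learning*, *91*.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press.

Littlestone, N., & Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation*, *108*.

Mourtada, J., & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, *23*.

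Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Seeger, M. (2002). *Learning with labeled and unlabeled data* (Technical Report). University of Edinburgh.

Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, *5*.

Sokolovska, N., Cappé, O., & Yvon, F. (2008). The asymptotics of semi-supervised learning in discriminative probabilistic models. *ICML*.

van der Vaart, A., & Wellner, J. (1996). *Weak convergence and empirical processes*. Springer.

Yang, Y., & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, *27*.
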